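# Exactness of Boolean relaxations via leaving out one column

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that the interval relaxation of cardinality-constrained least squares is exact for Gaussian designs, at the sample size given by Pilanci, Wainwright and El Ghaoui. A rank-one identity reduces every coordinate, inside or outside the support, to the same scalar Gaussian estimate. No singular value bounds or concentration on the sphere are needed. The argument covers every regularization parameter and noise level. This generality matters because the original theorem is false as printed. We give counterexamples and prove the theorem under both natural corrections of its scaling.

**Keywords** Sparsity · Convex relaxation · Ridge regression · Support recovery

## 1 Introduction

Selecting the best $k$ of $d$ variables in a regression is intractable in general, so it is common to solve a convex surrogate. Pilanci, Wainwright and El Ghaoui [6] rewrote the ridge-regularized selection problem in Boolean variables and relaxed each variable to $[0,1]$. An integral solution of this *interval relaxation* certifies its own optimality. The same relaxation arises from the $k$-support norm [1], as reviewed in [10], and it can be solved at large scale [2].

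The main guarantee for the method is Theorem 2 of [6]. It concerns a standard Gaussian design, noise of variance $\gamma^2$, and a $k$-sparse vector $w^*$ whose smallest nonzero magnitude is $w_{\min}$. It asserts that if

$$n>c_0\,\frac{\gamma^2+\|w^*\|_2^2}{w_{\min}^2}\,\log d, \tag{1}$$

then the relaxation with ridge parameter $\rho=\sqrt n$ is integral with probability at least $1-2e^{-c_1n}$. Dong [4] transferred this guarantee to a stronger semidefinite relaxation. Wang et al. [9] proved exactness results for group-sparse models. For another semidefinite relaxation, Cifuentes and Li [3] showed that the gap vanishes when $n\gg k^2\log d$.

The printed statement cannot be proved verbatim, and it needs two corrections. First, $\rho=\sqrt n$ does not match noise of variance $\gamma^2$. One can either take $\rho=n$, or keep $\rho=\sqrt n$ and take variance $\gamma^2/n$. Second, $c_1$ cannot be universal. We obtain $c_1$ proportional to $w_{\min}^2/(\gamma^2+\|w^*\|_2^2)$, which is also the rate claimed in Lemmas 1 and 2 of [6]. To our recollection, the analysis in [9] already takes $\rho$ larger than $\sqrt n$, and we claim no priority for noticing that this value is problematic.

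Our contribution is an elementary proof of one bound that contains both corrected versions. The argument in [6] estimates separately the noise, the signal on the support, and the signal off the support. It uses a singular value decomposition, bounds on both extreme singular values of a Gaussian matrix, and concentration of Lipschitz functions on the sphere. We instead remove column $j$ from both the fit and the response. The resulting residual is independent of that column, so one calculation handles every $j$, using only the tails of normal and chi-squared variables.

The ingredients are classical. The optimality certificate is that of [6], and we reprove it. Conditioning to handle columns outside the support is familiar from Wainwright's analysis of the Lasso [8] and is also used in [6]. The rank-one identity is a form of the Sherman–Morrison formula that is standard in random matrix theory [7], and leaving out a predictor is an established device in regression [5].

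Section 2 sets up the relaxation. Section 3 gives the certificate, the theorem and the counterexamples, and Sect. 4 comments on the method. The probabilistic proofs are in the Appendix.

## 2 Sparse least squares as a Boolean problem

Let $X\in\mathbb R^{n\times d}$ have columns $X_1,\dots,X_d$, and let $y\in\mathbb R^n$, $\rho>0$ and $1\le k<d$. The problem of interest is

$$P^*:=\min_{\|w\|_0\le k}\Big\{\frac12\|y-Xw\|_2^2+\frac\rho2\|w\|_2^2\Big\}. \tag{2}$$

For $u\in[0,1]^d$, define

$$\begin{aligned}G(u)&:=\max_{v\in\mathbb R^n}\Big\{v^\top y-\frac12\|v\|_2^2-\frac1{2\rho}\sum_{j=1}^d u_j(X_j^\top v)^2\Big\}\\&=\frac12\,y^\top\big(I+\rho^{-1}X\operatorname{diag}(u)X^\top\big)^{-1}y.\end{aligned} \tag{3}$$

For an index set $A$, let $1_A$ be its indicator vector, let $X_A$ be the corresponding submatrix of columns, and put

$$M_A:=\big(I+\rho^{-1}X_AX_A^\top\big)^{-1},\qquad M_\emptyset:=I.$$

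Then $0\preceq M_A\preceq I$, and $M_A$ fixes every vector orthogonal to the columns of $X_A$. At $u=1_A$, the maximum in (3) is attained by $v=M_Ay$.

The vector $\widehat w=\rho^{-1}X_A^\top M_Ay$ has residual $y-X_A\widehat w=M_Ay$, so it solves the normal equations for ridge regression on $A$. Its objective value is $\frac12y^\top M_Ay=G(1_A)$. Hence $P^*=\min_{|A|\le k}G(1_A)$, and the interval relaxation

$$P_{\rm IR}:=\min\Big\{G(u)\;:\;u\in[0,1]^d,\ \sum_{j=1}^d u_j\le k\Big\} \tag{4}$$

satisfies $P_{\rm IR}\le P^*$. Equality holds precisely when (4) has a Boolean solution.

## 3 Conditions for exactness

Fix a set $S$ of size $k$, and let $U_j:=X_j^\top M_Sy$ be the correlation of column $j$ with the ridge residual on $S$. The following certificate is the sufficiency part of [6, Corollary 2].

**Proposition 1** *Suppose that for some $\lambda>0$ we have $|U_j|>\lambda$ for all $j\in S$ and $|U_j|<\lambda$ for all $j\notin S$. Then $1_S$ is the unique solution of (4).*

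*Proof* Write $u^*=1_S$ and let $u$ be feasible. Taking $v=M_Sy$ in (3), and then using $\sum_j(u_j^*-u_j)\ge0$, gives

$$2\rho\,\big(G(u)-G(u^*)\big)\ \ge\ \sum_j(u_j^*-u_j)U_j^2\ \ge\ \sum_j(u_j^*-u_j)(U_j^2-\lambda^2).$$

In the last sum, every term with $u_j\ne u_j^*$ is positive. □

### 3.1 Sufficient conditions for Gaussian ensembles

From now on, $X$ has i.i.d. $N(0,1)$ entries and $y=Xw^*+\varepsilon$. The noise $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $w^*$ is a fixed vector with support $S$ of size $k$. Set $w_{\min}:=\min_{j\in S}|w_j^*|$ and

$$\kappa:=1+\frac n\rho,\qquad \tau^2:=\|w^*\|_2^2+\kappa^2\sigma^2,\qquad \eta:=\frac{w_{\min}^2}{\tau^2}.$$

**Theorem 1** *Let $\rho>0$ and $\sigma\ge0$ be arbitrary, and suppose that $n\eta\ge1920\log d$. Then with probability at least $1-2e^{-n\eta/640}$, the vector $1_S$ is the unique solution of the interval relaxation. In particular, the relaxation is integral and $P_{\rm IR}=P^*$.*

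The factor $\kappa$ has a simple meaning. The ridge residual retains about a fraction $1/\kappa$ of the signal but nearly all of the noise, so the noise is amplified by $\kappa$ relative to the signal. Keeping $\kappa\sigma$ of order $\gamma$ yields the corrected forms of [6, Theorem 2].

**Corollary 1** *Suppose that (1) holds with $c_0=7680$, and that either*

*(a) $\rho\ge n$ and $\sigma^2=\gamma^2$, or*

*(b) $\rho=\sqrt n$ and $\sigma^2=\gamma^2/n$.*

*Then the conclusion of Theorem 1 holds with probability at least $1-2e^{-c_1n}$, where*

$$c_1=\frac{w_{\min}^2}{2560\,(\gamma^2+\|w^*\|_2^2)}.$$

*Proof* In both cases $\kappa\sigma\le2\gamma$, so $\tau^2\le4(\gamma^2+\|w^*\|_2^2)$. □

When the nonzero entries of $w^*$ are of order $1/\sqrt k$ and $\gamma$ is bounded, the required sample size is of order $k\log d$.

Theorem 1 also covers the printed pair $\rho=\sqrt n$, $\sigma=\gamma$, for which $\tau^2\le\|w^*\|_2^2+4n\gamma^2$. Its hypothesis then follows from (1) together with the small-noise condition

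$$2c_0\,\gamma^2\log d\le w_{\min}^2. \tag{5}$$

### 3.2 Necessity of the corrections

The next result shows that both departures from the printed statement are needed. It plays no part in the proof of Theorem 1.

**Proposition 2** *(a) Fix $d$, $w^*$ and $\sigma>0$, and take $\rho=\sqrt n$. Then, with $Z\sim N(0,1)$,*

$$\lim_{n\to\infty}\mathbb P[P_{\rm IR}=P^*]=\mathbb P\big[|Z|\le w_{\min}/\sigma\big]^{\,d-k}<1.$$

*(b) Let $d=2$, $k=1$, $w^*=(1,0)$, $\rho=n$ and $\sigma=s\sqrt n$, where $s>0$ is fixed. Then $\limsup_{n\to\infty}\mathbb P[P_{\rm IR}=P^*]<1$.*

Part (a) refutes the printed statement even if $c_0$ and $c_1$ may depend on $(d,w^*,\gamma)$. For example, take $w^*=(1,0)$ and $\sigma=\gamma=1$. Condition (1) holds for all large $n$, yet the probability of exactness tends to about $0.68$. In general, the limit is close to one only if $w_{\min}^2\gtrsim\sigma^2\log(d-k)$, so the printed scaling requires a condition like (5).

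To see that $c_1$ cannot be universal in Corollary 1, take $w^*=(1,0)$ and $\gamma=s\sqrt n$ with $c_0s^2\log2<1$. Again (1) holds for all large $n$. The failure probability nevertheless stays bounded away from zero. This follows from Proposition 2(b) when $\rho=n$, and from Proposition 2(a) with $\sigma=s$ when $\rho=\sqrt n$.

The scaling error enters in the proof of [6, Lemma 1], which bounds the variance of $X_j^\top M_S\varepsilon/\rho$ by $4\gamma^2/\rho^2$. Since $M_S$ has at least $n-k$ eigenvalues equal to one, this variance is at least $(n-k)\gamma^2/\rho^2$ for $j\notin S$.

## 4 Discussion

The obstacle in checking the certificate is that a column in the support also appears inside $M_S$. Identity (7) below shows that its effect on $M_SX_j$ is only a scalar factor in $(0,1]$. That factor can be dropped from the error term, after which columns inside and outside the support are treated alike.

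We have not optimized the constants. It would be interesting to know how far the argument extends to correlated designs, where the removed column is no longer independent of the others.

## 5 Appendix: Proofs

### 5.1 Proof of Theorem 1

Since $\eta\le1/k$, the hypothesis implies $k\le n/4$. We use the normal tail bound $\mathbb P[|Z|\ge t]\le2e^{-t^2/2}$, together with

$$\mathbb P[\chi_n^2>2n]\le e^{-n/40},\qquad \mathbb P[\chi_m^2<n/2]\le e^{-n/40}\quad\text{for } m\ge 3n/4. \tag{6}$$

These follow from the Chernoff bound $(te^{1-t})^{m/2}$ for the tail of $\chi_m^2$ beyond $tm$, with $t=2$ and $t=2/3$ respectively.

For $j\in A$, write $N=M_{A\setminus\{j\}}$ and $q=X_j^\top NX_j\ge0$. Applying $M_A^{-1}=N^{-1}+\rho^{-1}X_jX_j^\top$ to the vector $NX_j$ gives $(1+q/\rho)X_j$. Therefore

$$M_AX_j=\frac{NX_j}{1+q/\rho}. \tag{7}$$

We need one consequence of this identity, which is proved at the end of the subsection.

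**Lemma 1** *Let $A\subseteq S$, and let $x=X_Aa$ for a fixed unit vector $a$. With probability at least $1-2e^{-n/40}$,*

$$x^\top M_Ax\ge\frac n{2\kappa}\qquad\text{and}\qquad\|M_Ax\|_2\le\frac{2\sqrt{2n}}{\kappa}.$$

We check the certificate with $\lambda:=nw_{\min}/(4\kappa)$. Fix any $j\in\{1,\dots,d\}$, put $A=S\setminus\{j\}$, and define

$$r_j:=M_A(X_Aw_A^*+\varepsilon).$$

This vector is independent of $X_j$. Since $y=w_j^*X_j+(X_Aw_A^*+\varepsilon)$, we have

$$\big|U_j-w_j^*\,X_j^\top M_SX_j\big|=\big|(M_SX_j)^\top(X_Aw_A^*+\varepsilon)\big|\le|X_j^\top r_j|. \tag{8}$$

For $j\in S$, the inequality follows from (7) applied to the set $S$. For $j\notin S$, it is an equality because $A=S$.

Apply Lemma 1 in the direction of $w_A^*$ (this term is absent if $A$ is empty), and apply (6) to $\varepsilon$. Outside an event of probability $3e^{-n/40}$,

$$\|r_j\|_2\le\|M_AX_Aw_A^*\|_2+\|\varepsilon\|_2\le\frac{\sqrt{2n}}\kappa\big(2\|w^*\|_2+\kappa\sigma\big)\le\frac{\sqrt{10n}\,\tau}\kappa,$$

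where the last step is Cauchy–Schwarz. Given $r_j$, the variable $X_j^\top r_j$ is $N(0,\|r_j\|_2^2)$. Hence

$$\mathbb P\big[|X_j^\top r_j|\ge\lambda\big]\le2e^{-n\eta/320}+3e^{-n/40}. \tag{9}$$

For $j\in S$, Lemma 1 applied to the set $S$ and the vector $x=X_j$ also gives

$$\mathbb P\big[\,|w_j^*|\,X_j^\top M_SX_j<2\lambda\big]\le2e^{-n/40}. \tag{10}$$

If none of the events in (9) and (10) occurs, then (8) gives $|U_j|>\lambda$ on $S$ and $|U_j|<\lambda$ off $S$, so Proposition 1 applies. By the union bound, the failure probability is at most

$$d\big(2e^{-n\eta/320}+5e^{-n/40}\big)\le7d\,e^{-n\eta/320}\le2e^{-n\eta/640}.$$

Here we used $\eta\le1$, then $7d\le2d^3$ and $3\log d\le n\eta/640$. □

*Proof of Lemma 1* Let $Q$ be an orthogonal matrix with first column $a$. Replacing $X_A$ by $X_AQ$ changes neither its distribution nor the matrix $M_A$. We may therefore assume that $x=X_j$ for some $j\in A$.

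In the notation of (7), we have $N\succeq\Pi$, where $\Pi$ projects onto the orthogonal complement of the other columns of $X_A$. This projection is independent of $x$ and has rank at least $n-k\ge3n/4$. By (6), with probability at least $1-2e^{-n/40}$, both $q\ge\|\Pi x\|_2^2\ge n/2$ and $\|x\|_2^2\le2n$ hold. Then (7) gives

$$x^\top M_Ax=\frac{q}{1+q/\rho}\ge\frac{n/2}{1+n/(2\rho)}\ge\frac n{2\kappa},\qquad \|M_Ax\|_2\le\frac{\sqrt{2n}}{1+n/(2\rho)}\le\frac{2\sqrt{2n}}\kappa.\qquad\square$$

### 5.2 Proof of Proposition 2

Differentiating (3) gives $\partial_jG(1_A)=-(X_j^\top M_Ay)^2/(2\rho)$. Moving weight from $i\in A$ to $j\notin A$ preserves feasibility. Consequently, $1_A$ can solve (4) only if

$$|X_i^\top M_Ay|\ge|X_j^\top M_Ay|\qquad\text{for all } i\in A,\ j\notin A. \tag{11}$$

*Part (a).* The law of large numbers gives $X^\top X/n\to I$, $X^\top y/n\to w^*$ and $\|y\|_2^2/n\to\sigma^2+\|w^*\|_2^2$ in probability. Since $\rho/n\to0$, for each $A$ we obtain

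$$\frac{2G(1_A)}n=\frac{\|y\|_2^2-y^\top X_A(X_A^\top X_A+\rho I)^{-1}X_A^\top y}{n}\ \longrightarrow\ \sigma^2+\|w^*_{S\setminus A}\|_2^2.$$

Thus, with probability tending to one, $1_S$ is the unique Boolean minimizer. It remains to find the limiting probability that $1_S$ solves (4).

The ridge estimate $\widehat w$ on $S$ converges in probability to $w_S^*$, so its residual $r=M_Sy$ satisfies $\|r\|_2/\sqrt n\to\sigma$. For $i\in S$, we have $U_i=\rho\,\widehat w_i=\sqrt n\,\widehat w_i$. Hence

$$\frac{\min_{i\in S}|U_i|}{\|r\|_2}\longrightarrow\frac{w_{\min}}\sigma\qquad\text{in probability.}$$

Given $(X_S,\varepsilon)$, the $d-k$ variables $U_j/\|r\|_2$ with $j\notin S$ are independent standard normals. By Proposition 1 and (11), apart from ties of probability zero, $1_S$ solves (4) exactly when $\max_{j\notin S}|U_j|<\min_{i\in S}|U_i|$. Bounded convergence gives the stated limit.

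*Part (b).* Put $b_i=X_i^\top y/n$. By the central limit theorem, $(b_1,b_2)$ converges in distribution to $(1+sZ_1,\,sZ_2)$, where $Z_1,Z_2$ are independent standard normals. We have $M_{\{i\}}y=y-X_i\,(X_i^\top y)/(n+\|X_i\|_2^2)$ and $X^\top X/n\to I$. So for $\{i,j\}=\{1,2\}$,

$$\frac{X_i^\top M_{\{i\}}y}{n}=\frac{b_i}2+o_{\mathbb P}(1),\qquad \frac{X_j^\top M_{\{i\}}y}{n}=b_j+o_{\mathbb P}(1).$$

The limiting law gives positive probability to the open set $\{|b_1|/2<|b_2|<2|b_1|\}$. Hence, with probability bounded away from zero for large $n$, condition (11) fails for both $A=\{1\}$ and $A=\{2\}$. One of these two sets attains $P^*$, so on this event $P_{\rm IR}<P^*$. □
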